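# An Instance-Optimal Algorithm for Reinforcement Learning with Low Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case bounds on the switching cost of reinforcement learning are attained by combination locks. They do not say what a small budget of policy changes can achieve on a given problem. We show that one polynomial-time algorithm makes nearly the best use of every budget on every instance.

Fix a tabular Markov Decision Process (MDP) with $d$ state-action pairs and horizon $H$. Take any learner that knows the MDP up to the names of the actions and makes $N$ switches in $K$ episodes. Our algorithm does not know the MDP and makes **the same $N$ switches**. It matches that learner's average regret to within $\epsilon$ after
$$K\cdot \mathrm{poly}(d,H,N,1/\epsilon)\cdot e^{O(\sqrt{\log K\log (dH)})}$$
episodes. The result extends to $d$-dimensional linear MDPs, against every learner that relies on a default policy for actions outside its data. We prove that the subpolynomial factor is necessary, up to the constant in the exponent.

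## 1 Introduction

In clinical trials, recommender systems and hardware design, replacing the deployed policy is slow and expensive. The *global switching cost* counts these replacements. Gao, Xie, Du and Yang (2021) studied it for linear MDPs. They obtained $\widetilde O(\sqrt{d^3H^4K})$ regret with $O(dH\log K)$ switches, and gave an $\Omega(dH/\log d)$ lower bound for deterministic policies. Randomized policies still need $\widetilde\Omega(H)$ switches in the worst case (Huang et al., 2022). These results leave two problems.

1. **Small budgets.** An application may allow three switches when $H$ is in the hundreds. The lower bounds show that some MDP is then unlearnable. They do not say how to spend the three switches.
2. **Individual instances.** The lower bounds hide the correct actions of a combination lock. One can hide the action names of *any* MDP and ask for the best learner tailored to it. Is a single algorithm as good as all of these learners?

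We answer both questions.

- **Instance optimality.** On every tabular MDP, our algorithm matches every tailored learner with no extra switch and $K^{1+o(1)}$ episodes (Corollary 1). This follows from a theorem for linear MDPs that does not depend on the number of states (Theorem 1).
- **A matching lower bound.** A factor $\exp(\Omega(\sqrt{\log K\log (dH)}))$ in episodes is unavoidable, already for two switches (Theorem 3).
- **Regret.** With $O(\log\log T)$ further switches, the additional regret over $T$ episodes is $T^{1/2+o(1)}$ (Theorem 2). In particular, if a default policy covers an optimal policy with likelihood ratio $C$, then $\log C+O(\log\log T)$ switches suffice for such regret, whatever $d$ and $H$ are.

Our setting differs from that of Gao et al. in two ways. Initial states come from a fixed distribution, and policies may be randomized. Section 6 shows that instance optimality is impossible with deterministic policies.

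## 2 Related Work

Bai et al. (2019) introduced switching cost to tabular reinforcement learning. Qiao et al. (2022) and Zhang et al. (2022) obtained doubly logarithmic dependence on the number of episodes. For linear MDPs, Wang et al. (2021) proved bounds similar to those of Gao et al., and He et al. (2023) combined rare switching with nearly minimax regret.

Huang et al. (2022) and Qiao and Wang (2023) learn linear MDPs in $H$ deployments under reachability assumptions, which Zhang et al. (2025) removed. These switching bounds concern the worst case. Closest to our question is the work of Zhang and Zanette (2023). They design one deployment from offline tabular data and compete with the best policy on the well-sampled transitions. We know of no earlier guarantee against all $N$-switch learners on each instance.

Comparing with algorithms that know the instance up to a permutation follows Afshani et al. (2017) and Orlitsky and Suresh (2015). Deferring to a default policy outside the data is close to the baseline bootstrapping of Laroche et al. (2019).

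Our algorithm uses known sets (Kearns and Singh, 2002) and barycentric spanners (Awerbuch and Kleinberg, 2008), including a robust version in the style of Mhammedi et al. (2023). Its central step adapts an idea from the hitting sets of Hoza and Zuckerman (2020): a rare event can be reached through a few milestones, each of which raises its probability by a large factor.

## 3 Preliminaries

### 3.1 Notations

We write $\|z\|_B^2=z^\top Bz$ and $[n]=\{1,\dots,n\}$. The symbol poly denotes a fixed polynomial. In expressions such as $K^{1+o(1)}$, all other parameters are held fixed.

### 3.2 Markov Decision Process

An MDP $M$ has a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, transitions $\mathbb P_h$ and rewards $r_h(x,a)\in[0,1]$. The state $x_1$ is drawn from a fixed unknown distribution. We write $\mathbb P_hg(x,a)$ for the expectation of $g$ at the next state.

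A policy may be randomized and may use the history of the current episode. Its expected total reward is $V^\pi$, and $V^*=\max_\pi V^\pi$. A learner that plays $\pi_k$ in episode $k$ has $\mathrm{Regret}(K)=\sum_{k\le K}(V^*-V^{\pi_k})$.

### 3.3 Linear Markov Decision Process

We use the model of Jin et al. (2020). The features $\phi(x,a)\in\mathbb R^d$ are known, and $\|\phi\|\le1$. Rewards are $r_h=\langle\phi,\theta_h\rangle$ with $\|\theta_h\|\le\sqrt d$. For every $g:\mathcal S\to[-1,1]$ there is a $w$ with $\mathbb P_hg=\langle\phi,w\rangle$ and $\|w\|\le\sqrt d$. Tabular MDPs are the case $\phi(x,a)=e_{(x,a)}$ and $d=|\mathcal S|A$.

### 3.4 Switching Cost

The global switching cost is $\sum_{k<K}\mathbf 1\{\pi_k\ne\pi_{k+1}\}$. Switching times may be adaptive. A learner that knows $M$ exactly needs no switches, so a benchmark must be limited in some way. We use two benchmarks.

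**Hidden action names.** For a tabular $M$, let $\sigma=(\sigma_{h,x})$ be permutations of $\mathcal A$. In the *relabeling* $M^\sigma$, the label $a$ at $(h,x)$ acts as $\sigma_{h,x}(a)$ does in $M$. The learner is arbitrary and may depend on $M$. The permutations are independent, uniform and hidden.

**Data-driven learners.** For a linear MDP, fix a Markov *default policy* $\pi^0$, such as the uniform policy or the one currently in use. Given sets $G_h\subseteq\mathcal S\times\mathcal A$, let $\Pi(G)$ be the policies that at each step do one of the following:

- *choose* an action $a$ with $(x_h,a)\in G_h$;
- *defer*, after which $a_h$ is drawn from $\pi^0_h(\cdot\mid x_h)$.

For a list $D$ of trajectories, let
$$G_h(D)=\Big\{(x,a):\ \phi(x,a)=\sum_{i\in D}c_i\,\phi(x_h^i,b_i)\text{ for some actions }b_i\text{ and }\sum_ic_i^2\le1\Big\}.$$
This set contains all actions at visited states. It also contains every pair whose $\phi\phi^\top$ is dominated by the unregularized covariance matrix of $D$ at step $h$.

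A learner is *data-driven* if each policy it deploys lies in $\Pi(G(D))$, where $D$ is its data at the time of deployment. It may know $M$ completely.

One quantity controls both benchmarks. An *$(N,K)$-campaign* is a sequence of random lists $\emptyset=D_0\subset\dots\subset D_N$ adapted to a filtration $(\mathcal F_t)$. Each $D_t$ adds $K$ trajectories. Given $\mathcal F_{t-1}$, each added trajectory has the law of some policy in $\Pi(G(D_{t-1}))$, but the trajectories need not be independent. Define
$$v(D)=\max_{\pi\in\Pi(G(D))}V^\pi,\qquad \Delta(N,K)=\inf_{\text{campaigns}}\big(V^*-\mathbb E\,v(D_N)\big).$$

## 4 Algorithm and Result

The algorithm has two components: a coarse model fitted to the latest batch, and an exploration policy that chains short plans made in that model.

**Coarse model.** A batch of $nH$ episodes is split into $H$ groups of $n$, and group $h$ is used only at step $h$. With $\phi_i=\phi(x_h^i,a_h^i)$ ranging over group $h$, set
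$$\Lambda_h=I+\sum_i\phi_i\phi_i^\top,\qquad \widehat{\mathbb P}_hg=\phi^\top\Lambda_h^{-1}\sum_i\phi_i\,g(x_{h+1}^i),\qquad \hat r_h=\phi^\top\Lambda_h^{-1}\sum_i\phi_i\,r_h^i.$$
An action is *known* at $(h,x)$ if $\|\phi(x,a)\|_{\Lambda_h^{-1}}\le\gamma$.

Let $\mathcal B_h(x)$ consist of the known actions and a symbol $\perp$, which has feature $0$ and ends the episode. These action sets define the *truncated MDP* $\bar M$. When a policy of $\bar M$ is run in $M$, an arbitrary action replaces $\perp$. Ties are always broken by a fixed order.

**Probes.** Let $\upsilon(x)$ be uniform over at most $d$ actions whose features express every $\phi(x,a)$ with coefficients in $[-2,2]$. Such a set is computable in polynomial time (Awerbuch and Kleinberg, 2008). A *probe* is an action drawn from $\upsilon$.

**Legs.** A *leg* that starts at step $h$ proceeds as follows.

1. Draw $(j,\ell)$ uniformly from the pairs with $h\le j\le\ell\le H$.
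2. Follow $\pi^0$ in steps $h,\dots,j-1$.
3. If $j<\ell$, draw one of the $d$ policies returned by $\mathrm{Spanner}(j,x_j,\ell)$ uniformly, and follow it in steps $j,\dots,\ell-1$.
4. Probe at step $\ell$.

The exploration policy $\nu$ plays legs one after another until the episode ends. It is a fixed function of the previous batch.

> **Algorithm 1.**
> 1. Start with no data and $\mathcal B_h(x)=\{\perp\}$.
> 2. For $t=1,\dots,N$: run $\nu$ for $nH$ episodes, then refit the coarse model to this batch alone.
> 3. Set $\hat V_{H+1}=0$, $\hat Q_h=\hat r_h+\widehat{\mathbb P}_h\hat V_{h+1}$ and $\hat V_h(x)=\max_{a\in\mathcal B_h(x)}\hat Q_h(x,a)$. Play the greedy policy $\hat\pi$ in all remaining episodes.

> **Spanner$(j,x,\ell)$.**
>
> *Oracle$(\theta)$.* Set $W_{\ell-1}=I$. For $h=\ell-1,\dots,j$, let $\pi_h(y)$ maximize $\langle\theta,W_h\phi(y,a)\rangle$ over $a\in\mathcal B_h(y)$, and let $F_h(y)=W_h\phi(y,\pi_h(y))$. If $h>j$, let $W_{h-1}$ be the regression matrix with $W_{h-1}\phi=\widehat{\mathbb P}_{h-1}F_h$. Return $(\pi,F_j(x))$.
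>
> Start with $b_i=\alpha e_i$ and arbitrary policies $\pi^{(i)}$ of $\bar M$, for $i\in[d]$. Let $(b_i^*)$ denote the basis dual to the current $(b_i)$. While possible, and at most $\lceil d\log_2(2/\alpha)\rceil$ times, make one of these swaps:
> - if $\alpha\|b_i^*\|>2$, set $b_i\leftarrow\alpha b_i^*/\|b_i^*\|$;
> - if $(\pi,z)=\mathrm{Oracle}(\pm b_i^*/\|b_i^*\|)$ has $|\langle b_i^*,z\rangle|>2$, set $(\pi^{(i)},b_i)\leftarrow(\pi,z)$.
>
> Return $\pi^{(1)},\dots,\pi^{(d)}$.

Given $N,K\ge1$ and $\epsilon\in(0,1]$, the parameters are as follows, where $c_1$ is a large absolute constant:
$$\delta=\frac{\epsilon}{16NH},\quad \lambda=\frac{\epsilon}{4dH}\,e^{-\sqrt{\log K\log(4dH)}},\quad \eta=\frac{\lambda}{4H^2},\quad \alpha=\frac{\lambda}{16d^{3/2}H},$$
$$\beta=\frac{c_1Hd^{3/2}\sqrt{\log A}}{\delta},\quad \gamma=\frac{\alpha}{2H\beta},\quad \xi=\frac{\delta\gamma^2\eta^2}{NK}.$$
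Let $m$ be the least integer with $H^2\lambda^m\le\xi/2$. Set $\Gamma=(4dH)^{2m}$ and $n=\lceil32d^4H^4\Gamma/\xi\rceil$.

**Theorem 1 (Linear MDP).** *There is a number*
$$T_0\le K\cdot\mathrm{poly}(d,H,N,\log A,1/\epsilon)\cdot e^{6\sqrt{\log K\log(4dH)}}$$
*such that the following hold for every linear MDP and every default policy.*

*(a) Every data-driven learner with at most $N$ switches has $\mathbb E\,\mathrm{Regret}(K)\ge K\Delta(N,K)$.*

*(b) For every $T\ge T_0$, Algorithm 1 makes at most $N$ switches, runs in time $\mathrm{poly}(T,d,H,A)$, and has $\mathbb E\,\mathrm{Regret}(T)\le T(\Delta(N,K)+\epsilon)$.*

In a general linear MDP, part (a) does not cover learners that select actions outside their data by inspecting features. In the tabular case no restriction is needed.

**Corollary 1 (Tabular MDP).** *Let $M$ be tabular and let $\pi^0$ be uniform. Let $\mathsf L$ be any learner with at most $N$ switches, possibly designed for $M$. On every relabeling of $M$ and for every $T\ge T_0$, Algorithm 1 satisfies*
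$$\frac{\mathbb E\,\mathrm{Regret}(T)}{T}\le\frac{\mathbb E_\sigma\,\mathbb E\,\mathrm{Regret}_{\mathsf L,M^\sigma}(K)}{K}+\epsilon .$$

If $\mathsf L$ treats action names symmetrically, the average over $\sigma$ is just its regret on $M$. Note also that $\mathsf L$ may switch at adaptive times, while Algorithm 1 explores in equal batches fixed in advance.

A few more switches replace the loss $\epsilon T$ by $T^{1/2+o(1)}$.

**Theorem 2 (Regret).** *Let $T\ge4$ and $p\in(0,1)$. There is a polynomial-time algorithm with at most $N+\lceil\log_2\log_2T\rceil+1$ switches such that, on every linear MDP, with probability at least $1-p$,*
$$\mathrm{Regret}(T)\le\frac{4T}{p}\,\Delta\big(N,\lceil\sqrt T\rceil\big)+\sqrt T\cdot\mathrm{poly}(d,H,N,\log A,1/p)\cdot e^{O(\sqrt{\log T\log(4dH)})}.$$

To apply these theorems, it is enough to exhibit one good campaign, and that campaign may use full knowledge of $M$. Here is an example.

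**Proposition 1.** *Suppose a Markov policy $\pi$ gives each trajectory at most $C$ times the probability that $\pi^0$ gives it. Then*
$$\Delta(N,K)\le V^*-V^\pi+2dH^3NC^{1/N}/K.$$
*If $N\ge H$, then $\Delta(N,K)\le2dH^3N/K$ with no assumption.*

Thus $N$ switches and $C^{1/N+o(1)}$ episodes suffice to compete with $\pi$. If $\pi$ is optimal, Theorem 2 gives $T^{1/2+o(1)}$ regret with $\min\{H,\log C\}+O(\log\log T)$ switches.

## 5 Proof Sketch of Theorem 1

We show that after each switch the algorithm has seen everything that any campaign has seen. The difficulty is precision. A competitor can learn from an event of probability $1/K$, and then steer toward another such event. We have only $K^{o(1)}$ samples of the first event, so our model is far too coarse to see the second.

### 5.1 Coverage Analysis

Let $\mathcal R$ be the event that regression is accurate on known actions. It is defined in (1) below. Call $G$ *safe* if the following holds for every $h$ and $(x,a)\in G_h$: playing $a$ at $(h,x)$ and then following $\pi^0$ uses an unknown action, at step $h$ or later, with probability at most $\eta$.

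One leg covers $\Pi(G)$ with a coarse additive error, from every starting state.

**Lemma 1.** *Suppose $\mathcal R$ holds and $G$ is safe. For all $\pi\in\Pi(G)$, $h\le\ell$, $x$ and $g:\mathcal S\to[0,1]$,*
$$\mathbb E^\pi[g(x_\ell)\mid x_h=x]\le4dH^2\,\mathbb E^{\rm leg}_{h,x}\big[g(x_\ell)\mathbf 1\{\text{the leg probes at }\ell\}\big]+\frac{\lambda}{2H}.$$

Chaining legs shrinks the error geometrically, with no further data. Write $q_L(f)=\mathbb E^\nu[f(x_L)\mathbf 1\{\nu\text{ probes at }L\}]$.

**Lemma 2.** *Suppose $\mathcal R$ holds and $G$ is safe. For all $\pi\in\Pi(G)$, $L\in[H]$, $f:\mathcal S\to[0,1]$ and integers $k\ge0$,*
$$\mathbb E^\pi f(x_L)\le(4dH)^{2k}q_L(f)+\lambda^k .$$

The coarse model costs a factor $\lambda^{-O(1)}$ in samples. Reaching error $1/K$ costs a factor of about $(4dH)^{2\log K/\log(1/\lambda)}$. Balancing the two gives the exponent in Theorem 1.

### 5.2 Switching Cost Analysis

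Lemma 2 lets one batch of ours dominate one batch of any campaign. Let $\mathcal R_t$ denote $\mathcal R$ for batch $t$.

**Lemma 3.** *Fix a campaign independent of the algorithm's run. Let $\mathcal E_t$ be the event that $\mathcal R_t$ holds and $G(D_t)$ is safe for the model fitted to batch $t$. Then $\Pr(\mathcal E_N)\ge1-2N\delta$.*

The same safety level $\eta$ is restored after every batch, so errors do not compound over switches. On $\mathcal E_N$, the policies in $\Pi(G(D_N))$ rarely leave $\bar M$, and planning in $\bar M$ competes with all of them.

## 6 Lower Bound

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $K$ and $A\ge2$ be integers with $\log K\le A\le K^c$. Then there is a family $\mathcal M$ of tabular MDPs with $A$ actions, $A+6$ states and horizon $H=\Theta(\log K)$ such that:*

*(a) For each $M\in\mathcal M$, some learner with two switches has $\mathbb E\,\mathrm{Regret}(K)\le KH/16$ on every relabeling of $M$.*

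*(b) For every learner with two switches and every $T\le Ke^{\frac18\sqrt{\log K\log A}}$, some relabeling of some $M\in\mathcal M$ has $\mathbb E\,\mathrm{Regret}(T)\ge TH/8$.*

In this family $\log(dH)=\Theta(\log A)$. Together with Corollary 1 at $\epsilon=1$, this shows that not knowing the instance costs a factor $\exp(\Theta(\sqrt{\log K\log(dH)}))$ in episodes.

Randomization is also necessary. Take a deterministic binary tree of depth $k$ with one rewarding leaf. A learner that knows the leaf but not the action names reaches it with $k$ switches between deterministic policies, by correcting its first wrong action each time. A learner that does not know the leaf sees one leaf per deterministic policy. With $N$ switches it finds a uniformly random leaf with probability at most $(N+1)2^{-k}$, however many episodes it plays.

### 6.1 Proof Sketch of Theorem 3

The reward lies behind a long combination lock. The lock can be learned in one batch by anyone who passes $m$ junctions. At each junction, one secret exit out of $A$ succeeds with small probability $\rho$, and the other exits never succeed.

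A tailored learner knows the secret exits and needs about $\rho^{-m}\approx K$ episodes. Any other learner must either observe a success beforehand, which costs a factor $1/\rho$, or guess all the exits, which costs a factor $A^m$. We choose $m$ to balance these.

## 7 Conclusion and Future Works

One algorithm uses any switching budget as well as a learner tailored to the instance. Its overhead in episodes is subpolynomial, and we have determined that overhead up to the constant in the exponent. Three questions remain.

**Instance-optimal cumulative regret.** Theorem 2 compares with campaigns whose batches have about $\sqrt T$ episodes. A low-regret learner may explore for longer with nearly optimal policies, and we do not match all such learners.

**Arbitrary initial states.** Our proof needs a fixed initial distribution. We do not know the right benchmark for the adversarial initial states allowed by Gao et al.

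**General function approximation.** Lemma 2 uses linearity only through Lemma 1 and the probes, so it may extend to other models.

# Appendix

## A Upper Bound Proof

### A.1 Basic properties of the coarse model

**Fact 1.** *For $g:\mathcal S\to[0,1]$ and positive definite $B$,*
$$\mathbb P_hg(x,a)\le2d\,\mathbb E_{b\sim\upsilon(x)}\mathbb P_hg(x,b),\qquad \min\{1,\|\phi(x,a)\|_B^2\}\le4d^2\,\mathbb E_{b\sim\upsilon(x)}\min\{1,\|\phi(x,b)\|_B^2\}.$$

*Proof.* Write $\phi(x,a)=\sum_bc_b\phi(x,b)$ over the support of $\upsilon(x)$, with $|c_b|\le2$. The first bound holds because $\mathbb P_hg$ is linear in $\phi$ and nonnegative. The second follows from $\|\phi(x,a)\|_B^2\le4d\sum_b\|\phi(x,b)\|_B^2$. ∎

**Fact 2.** *Let $\Lambda_L$ be built from $n$ episodes of $\nu$, and let $f_L(x)=\max_a\min\{1,\|\phi(x,a)\|^2_{\Lambda_L^{-1}}\}$. Then $\mathbb E\,q_L(f_L)\le8d^3/n$.*

*Proof.* Let $\phi$ be the step-$L$ feature of one more episode of $\nu$. Put $y=\|\phi\|^2_{\Lambda_L^{-1}}$ and $\Lambda'=\Lambda_L+\phi\phi^\top$. Then $\min\{1,y\}\le2y/(1+y)=2\|\phi\|^2_{\Lambda'^{-1}}$. The $n+1$ features are exchangeable, and their squared $\Lambda'^{-1}$-norms sum to at most $d$. So $\mathbb E\min\{1,y\}\le2d/n$. Now apply Fact 1. ∎

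Call a class of functions on $\mathcal S$ *simple* if it has at most $2d$ real parameters and, for each $(x,y)$, whether $g(x)>y$ is determined by the signs of at most $(A+1)^2$ affine functions of the parameters.

**Lemma 4.** *For each $h<H$, let $\mathcal V_{h+1}$ be a random simple class. Suppose that, given $\mathcal V_{h+1}$ and the pairs $(x_h^i,a_h^i)$ of group $h$, the next states of that group are independent draws from $\mathbb P_h$. Then with probability at least $1-\delta$, for all $h$, all $g\in\mathcal V_{h+1}$ with $\|g\|_\infty\le1$, and all $(x,a)$,*
$$|(\widehat{\mathbb P}_h-\mathbb P_h)g(x,a)|\le\beta\|\phi(x,a)\|_{\Lambda_h^{-1}}.$$

*Proof.* For $k\ge2d$, any $k(A+1)^2$ affine functions on $\mathbb R^{2d}$ have at most $(O(kA^2/d))^{2d}$ sign patterns. So a simple class has pseudo-dimension $O(d\log A)$.

We use the following standard bound. Let the $X_i$ be independent, let $\sum_iu_i^2\le1$, and let $g$ range over a class bounded by $1$ with pseudo-dimension at most $d'\ge1$. Then
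$$\mathbb E\sup_g\Big|\sum_iu_i\big(g(X_i)-\mathbb Eg(X_i)\big)\Big|=O(\sqrt{d'}).$$
It follows from symmetrization, Dudley's integral and the uniform entropy bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

Write $\mathbb P_hg=\langle\phi,w\rangle$ and $\varepsilon_i(g)=g(x^i_{h+1})-\langle\phi_i,w\rangle$. Then
$$(\widehat{\mathbb P}_h-\mathbb P_h)g=\phi^\top\Lambda_h^{-1}\Big(\sum_i\phi_i\varepsilon_i(g)-w\Big).$$
Each coordinate of $\sum_i\Lambda_h^{-1/2}\phi_i\varepsilon_i(g)$ is a sum of the above form. So the supremum over $g$ of this vector's norm has expectation $O(d^{3/2}\sqrt{\log A})$. Also $\|w\|_{\Lambda_h^{-1}}\le\sqrt d$. Markov's inequality and a union bound over $h$ finish the proof. ∎

Apply Lemma 4 to the functions $g(x)=\langle w',\phi(x,a_w(x))\rangle$, where $a_w(x)$ maximizes $\langle w,\phi(x,a)\rangle$ over $\mathcal B_{h+1}(x)$. This class is simple, is closed under scaling, and depends only on group $h+1$. Let $\mathcal R$ be the event that
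$$|(\widehat{\mathbb P}_h-\mathbb P_h)g(x,a)|\le\beta\gamma\|g\|_\infty\quad\text{for all such }g,\text{ all }h<H,\text{ all }x\text{ and all }a\in\mathcal B_h(x).\tag{1}$$
Then $\Pr(\mathcal R)\ge1-\delta$. Before the first batch, (1) holds trivially.

Let $\bar{\mathbb E}$ denote expectation in $\bar M$, where all quantities count as zero once the episode has ended.

**Lemma 5.** *On $\mathcal R$, the output of $\mathrm{Spanner}(j,x,\ell)$ satisfies the following for every policy $\pi$ of $\bar M$ and every $g:\mathcal S\to[0,1]$:*
$$\bar{\mathbb E}^\pi[g(x_\ell)\mid x_j=x]\le4\sum_{i=1}^d\bar{\mathbb E}^{\pi^{(i)}}[g(x_\ell)\mid x_j=x]+4d^{3/2}\alpha .$$

*Proof.* Let $z_h^\pi(y)=\bar{\mathbb E}^\pi[\phi(x_{\ell-1},a_{\ell-1})\mid x_h=y]$ and $z^\pi=z_j^\pi(x)$. For a unit vector $\theta$, the oracle satisfies
$$\|F_h(y)-z_h^\pi(y)\|\le2\beta\gamma(\ell-1-h),\qquad\langle\theta,F_h(y)\rangle\ge\max_{\pi'}\langle\theta,z_h^{\pi'}(y)\rangle-2\beta\gamma(\ell-1-h).$$
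Both bounds follow by backward induction. The first bound at $h+1$ gives $\|F_{h+1}\|\le2$. Applying (1) to $\langle u,F_{h+1}\rangle$ for all unit $u$ then gives $\|(\widehat{\mathbb P}_h-\mathbb P_h)F_{h+1}\|\le2\beta\gamma$ on $\mathcal B_h$. At $h=j$, both errors are at most $\alpha$.

Each swap more than doubles $|\det(b_1,\dots,b_d)|$. This determinant starts at $\alpha^d$ and never exceeds $2^d$, so the loop ends with no swap available. At that point $\alpha\|b_i^*\|\le2$, and every $\pi$ has
$$|\langle b_i^*,z^\pi\rangle|\le2+\alpha\|b_i^*\|\le4.$$
Hence $z^\pi=\sum_ic_ib_i$ with $|c_i|\le4$.

Write $\mathbb P_{\ell-1}g=\langle\phi,w\rangle$, so that $\bar{\mathbb E}^\pi[g(x_\ell)\mid x_j=x]=\langle z^\pi,w\rangle\ge0$. Each $b_i$ is within $\alpha$ of either $0$ or $z^{\pi^{(i)}}$. Therefore $|\langle b_i,w\rangle|\le\langle z^{\pi^{(i)}},w\rangle+\alpha\sqrt d$. Summing over $i$ proves the lemma. ∎

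### A.2 Analysis for coverage

We first record a consequence of safety.

**(E)** If $G$ is safe, a policy in $\Pi(G)$ plays an unknown action at or after its first choice with probability at most $H\eta$, from any starting point.

Indeed, on this event there is a step $k$ at which the policy chooses, and after which it defers until an unknown action has been played. For each $k$ this has probability at most $\eta$, by coupling with $\pi^0$.

**Proof of Lemma 1.** Let $j^*$ be the first step in $[h,\ell)$ at which $\pi$ chooses, and let $j^*=\ell$ if there is none. For $j<\ell$, let $u_j(y)$ be the average of $\bar{\mathbb E}^{\pi^{(i)}}[g(x_\ell)\mid x_j=y]$ over the output of $\mathrm{Spanner}(j,y,\ell)$. Let $u_\ell=g$.

Condition on $j^*=j<\ell$ and on the history up to $x_j$. Replacing the first subsequent unknown action by $\perp$ gives a policy of $\bar M$. By (E) and Lemma 5, the conditional expectation of $g(x_\ell)$ is at most
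$$4d\,u_j(x_j)+H\eta+4d^{3/2}\alpha=4d\,u_j(x_j)+\frac{\lambda}{2H}.$$
This bound is trivial for $j=\ell$.

Before step $j^*$ the policy only defers. So, with all expectations started at $(h,x)$,
$$\mathbb E^\pi g(x_\ell)\le4d\sum_{j=h}^\ell\mathbb E^{\pi^0}u_j(x_j)+\frac{\lambda}{2H}.$$
A leg draws each pair $(j,\ell)$ with probability at least $H^{-2}$. Given that pair, its expectation of $g(x_\ell)$ is at least $\mathbb E^{\pi^0}u_j(x_j)$. ∎

**Proof of Lemma 2.** For $h\le L$, let $V_h(x)=\max_{\pi\in\Pi(G)}\mathbb E^\pi[f(x_L)\mid x_h=x]$. One Markov policy $\pi^\dagger\in\Pi(G)$ attains all these maxima.

Let $U_h(x)$ be the expectation of $f(x_L)\mathbf 1\{\nu\text{ probes at }L\}$ given that a leg starts at $(h,x)$. Put $U'_L=f$, and $U'_\ell(y)=\mathbb E_{b\sim\upsilon(y)}\mathbb P_\ell U_{\ell+1}(y,b)$ for $\ell<L$. Then
$$U_h(x)=\sum_{\ell=h}^L\mathbb E^{\rm leg}_{h,x}\big[U'_\ell(x_\ell)\mathbf 1\{\text{the leg probes at }\ell\}\big].\tag{2}$$

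We prove by induction on $k$ that, for all $h$ and $x$,
$$V_h(x)>\lambda^k\quad\Longrightarrow\quad V_h(x)\le(4dH)^{2k}U_h(x).\tag{3}$$
For $k=0$ this is vacuous. Let $k\ge1$, suppose $V_h(x)>\lambda^k$, and set $\tau=V_h(x)/\lambda>\lambda^{k-1}$. Define $g_L=f\,\mathbf 1\{f\le\tau\}$ and, for $\ell<L$,
$$g_\ell(y)=\mathbf 1\{V_\ell(y)\le\tau\}\ \mathbb E^{\pi^\dagger}\big[V_{\ell+1}(x_{\ell+1})\mathbf 1\{V_{\ell+1}(x_{\ell+1})>\tau\}\ \big|\ x_\ell=y\big].$$

Under $\pi^\dagger$ the sequence $V_\ell(x_\ell)$ is a nonnegative martingale, so $0\le g_\ell\le\tau$. The martingale starts below $\tau$. Stopping it when it first exceeds $\tau$, or at step $L$, gives
$$V_h(x)\le\sum_{\ell=h}^L\mathbb E^{\pi^\dagger}[g_\ell(x_\ell)\mid x_h=x].$$

Apply Lemma 1 to each $g_\ell/\tau$. After multiplying back by $\tau$, the additive errors total at most $H\cdot\tau\lambda/(2H)=V_h(x)/2$. Therefore
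$$V_h(x)\le8dH^2\sum_{\ell=h}^L\mathbb E^{\rm leg}_{h,x}\big[g_\ell(x_\ell)\mathbf 1\{\text{the leg probes at }\ell\}\big].$$

The induction hypothesis gives $V_{\ell+1}\mathbf 1\{V_{\ell+1}>\tau\}\le(4dH)^{2k-2}U_{\ell+1}$. By Fact 1, $g_\ell\le2d(4dH)^{2k-2}U'_\ell$ for $\ell<L$, and this also holds for $\ell=L$. Substituting and using (2) proves (3).

Hence $V_1\le(4dH)^{2k}U_1+\lambda^k$ everywhere. Averaging over $x_1$ finishes the proof. ∎

### A.3 Analysis for switching cost

**Proof of Lemma 3.** No feature of $M$ is zero, because $\mathbb P_h1=1$. So $G(D_0)$ is empty and $\mathcal E_0$ holds. It suffices to show $\Pr(\mathcal E_{t-1}\setminus\mathcal E_t)\le2\delta$ for each $t$.

Let $q_L$ refer to the policy that collects batch $t$. Let $\Lambda_L$ and $f_L$ be built from that batch as in Fact 2. For $k\le L$, define
$$f_{k,L}(x)=\max_a\mathbb E[f_L(x_L)\mid x_k=x,\ a_k=a,\text{ then }\pi^0],\qquad Z=\sum_{i\in D_t}\sum_{k\le L}f_{k,L}(x_k^i).$$

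*Step 1: if $Z\le\gamma^2\eta^2$, then $G(D_t)$ is safe.* Let $\phi(x,a)=\sum_ic_i\phi(x_k^i,b_i)$ with $\sum_ic_i^2\le1$. Since $Z<1$, the truncation at $1$ in $f_k(x_k^i)$ is inactive. By Cauchy–Schwarz, $\|\phi(x,a)\|_{\Lambda_k^{-1}}\le\sqrt Z\le\gamma$. So $a$ is known at $(k,x)$.

Let $e(x,a)$ be the probability that playing $a$ at $(k,x)$ and then following $\pi^0$ uses an unknown action after step $k$. This function is linear in $\phi(x,a)$ and lies in $[0,1]$. An unknown action at step $L$ forces $f_L(x_L)>\gamma^2$, so $\sum_ie(x_k^i,b_i)\le Z/\gamma^2\le\eta^2$. Hence
$$e(x,a)=\sum_ic_i\,e(x_k^i,b_i)\le\Big(\sum_ie(x_k^i,b_i)^2\Big)^{1/2}\le\eta.$$

*Step 2: $Z$ is small.* After a probe at step $k<L$, the next leg draws $(j,\ell)=(L,L)$ with probability at least $H^{-2}$. With Fact 1, this gives $q_k(f_{k,L})\le2dH^2q_L(f_L)$. The same bound is trivial for $k=L$.

Suppose $\mathcal R_{t-1}$ holds and $G$ is safe for the model fitted to batch $t-1$. By Lemma 2, every $\pi\in\Pi(G)$ satisfies
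$$\mathbb E^\pi\sum_{k\le L}f_{k,L}(x_k)\le\zeta,\qquad\text{where}\quad\zeta=2dH^3\Gamma\sum_Lq_L(f_L)+H^2\lambda^m.\tag{4}$$
Fact 2 gives $\mathbb E\zeta\le16d^4H^4\Gamma/n+\xi/2\le\xi$.

Now condition on the algorithm's entire run, and consider a campaign trajectory added at time $s\le t$. The event $\mathcal E_{t-1}$ implies that $\mathcal R_{t-1}$ holds and that $G(D_{s-1})\subseteq G(D_{t-1})$ is safe for the model of batch $t-1$. Given the run, this weaker event is $\mathcal F_{s-1}$-measurable. So (4) applies to the trajectory on that event.

Summing over at most $NK$ trajectories gives $\mathbb E[Z\mathbf 1_{\mathcal E_{t-1}}]\le NK\xi=\delta\gamma^2\eta^2$. Markov's inequality, Step 1 and $\Pr(\mathcal R_t)\ge1-\delta$ complete the proof. ∎

### A.4 Proof of Theorem 1 and Corollary 1

**Part (a).** Whenever the learner deploys one of its first $N$ policies, draw $K$ episodes of that policy in advance. Show them to the learner one at a time until it switches. If it uses fewer than $N$ policies, add batches of $\pi^0$. These *padded* batches form a campaign. Every policy that the learner plays lies in $\Pi(G(D_N))$, so $V^{\pi_k}\le v(D_N)$ for all $k$.

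**Part (b).** We always have $|\hat r_h-r_h|\le\sqrt d\,\|\phi\|_{\Lambda_h^{-1}}$. On $\mathcal R_N$, each backup in the last step of Algorithm 1 therefore has error at most $\beta\gamma(1+2H)\le2\alpha$ on $\mathcal B_h$, provided $\|\hat V_{h+1}\|_\infty\le2H$.

By backward induction this proviso holds, and $\hat V_h$ is within $2H\alpha$ of both the optimal value of $\bar M$ and the value of $\hat\pi$ in $\bar M$. Rewards are nonnegative. So $V^{\hat\pi}\ge\bar V^*-4H\alpha$, where $\bar V^*$ is the optimal value of $\bar M$.

Let $e_0$ be the probability that $\pi^0$ plays an action that is unknown after batch $N$. The first leg draws $(L,L)$ with probability at least $H^{-2}$, so
$$e_0\le\gamma^{-2}\sum_L\mathbb E^{\pi^0}f_L(x_L)\le\gamma^{-2}H^2\sum_Lq_L(f_L).$$
By Fact 2, $\mathbb Ee_0\le\delta$.

Fix a campaign. On $\mathcal E_N$, statement (E) gives $\bar V^*\ge v(D_N)-H(e_0+H\eta)$. By Lemma 3,
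$$\mathbb E\,v(D_N)-\mathbb EV^{\hat\pi}\le2NH\delta+H\delta+H^2\eta+4H\alpha\le\epsilon/2.$$
The campaign was arbitrary, so $V^*-\mathbb EV^{\hat\pi}\le\Delta(N,K)+\epsilon/2$. Exploration adds at most $NH^2n$ regret. The regret bound therefore holds with $T_0=2NH^2n/\epsilon$.

It remains to bound $n$. Let $b=\log(4dH)$ and $s=\sqrt{b\log K}$, so that $\log(1/\lambda)\ge b+s$. We can write $2H^2/\xi=KP\lambda^{-4}$ with $1\le P\le\mathrm{poly}(d,H,N,\log A,1/\epsilon)$. Then
$$m\le5+\frac{\log(KP)}{b+s},\qquad\log\Gamma=2mb\le10b+2s+2\log P.$$
Since $\lambda^{-4}=(4dH/\epsilon)^4e^{4s}$, we get $n\le K\cdot\mathrm{poly}\cdot e^{6s}$.

The algorithm deploys $N+1$ policies. Each episode calls Spanner at most $H$ times, and each call uses the oracle $O(d^2\log(2/\alpha))$ times. The running time is therefore polynomial. ∎

**Proof of Corollary 1.** In a tabular MDP, $G_h(D)$ consists of all actions at the states visited at step $h$. So $\Delta$ is invariant under relabeling. By Theorem 1(b), it suffices to show that $\mathsf L$ has expected regret at least $K\Delta(N,K)$ on a random $M^\sigma$.

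Fix the random seed that $\mathsf L$ uses to select policies. Given any adaptively collected data $D$, together with $\sigma_{h,x}$ at the pairs visited in $D$, the remaining permutations are independent and uniform. An episode meets each pair $(h,x)$ at most once. So in a new episode, the true action at an unvisited pair is uniform whatever label is played. Any policy determined by this information therefore has, in terms of true actions, the conditional law of a policy in $\Pi(G(D))$.

It follows that the padded batches of part (a) form a campaign in $M$, with the revealed permutations included in $\mathcal F_t$.

Now fix an episode $k$. Let $D'$ be the learner's real data just before episode $k$ or at its $N$th switch, whichever comes first. Then $\pi_k$ is determined by $D'$, and $D'\subseteq D_N$. Applying the same observation to $D'$ gives
$$\mathbb EV^{\pi_k}_{M^\sigma}\le\mathbb E\,v(D')\le\mathbb E\,v(D_N)\le V^*-\Delta(N,K).$$
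Summing over $k$ finishes the proof. ∎

### A.5 Proof of Theorem 2

Let $J=\lceil\log_2\log_2T\rceil+1$. Use the parameters of Section 4 with $K=\lceil\sqrt T\rceil$ and $\epsilon=p/J$. The procedure stops whenever it reaches $T$ episodes.

**Phase 1.** Run the $N$ batches of Algorithm 1. Then deploy $\nu$ once more and collect $J$ independent copies of a batch. Call an action known if it is known in every copy. Let $\bar M$ be the resulting truncated MDP, with optimal value functions $\bar V^*_h,\bar Q^*_h$ and optimal value $\bar V^*$.

Fix a campaign. On $\mathcal E_N$, apply (4), for each copy, to a policy attaining $v(D_N)$. That policy plays an action unknown in a given copy with probability at most $\zeta/\gamma^2$, and $\mathbb E\zeta/\gamma^2\le1/K$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E_N}(V^*-\bar V^*)]\le V^*-\mathbb E\,v(D_N)+JH/K.$$
Choose the campaign so that the right side is at most $\Delta(N,K)+2JH/K$. By Markov's inequality and Lemma 3, with probability at least $1-3p/8$,
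$$V^*-\bar V^*\le\frac4p\Big(\Delta(N,K)+\frac{2JH}{K}\Big).\tag{5}$$

**Phase 2.** We eliminate actions in $\bar M$ over stages $s=1,\dots,J$. Start with $\mathcal B^1_h=\mathcal B_h$, and let $\bar M^s$ be the MDP with action sets $\mathcal B^s_h$.

Stage $s$ deploys the leg policy of $\bar M^s$. Its probes and maximizations range over $\mathcal B^s_h$, its default is any Markov policy of $\bar M^s$, and its regressions use copy $s$. Once $\perp$ is played, the episode is treated as over and its later features are recorded as $0$. A stage $s<J$ lasts $Hn_s$ episodes, where $n_s=\lceil T^{1-2^{-s}}\rceil$. Stage $J$ lasts until the end. The total number of switches is $N+J$.

The next states in copy $s$ are not used before stage $s$. So by Lemma 4, (1) holds for $\bar M^s$ with probability at least $1-\delta$. All actions of $\bar M^s$ are known, so the set of all its state-action pairs is safe. Lemmas 5, 1 and 2 therefore apply to every policy of $\bar M^s$.

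After stage $s<J$, build $\Lambda_h$, $\hat r_h$ and $\widehat{\mathbb P}_h$ from that stage's data. Build $f_h$ in the same way, with its maximum taken over $\mathcal B^s_h$. Set $V^\pm_{H+1}=0$ and
$$Q_h^\pm=\mathrm{clip}_{[0,H]}\Big(\hat r_h+\widehat{\mathbb P}_hV^\pm_{h+1}\pm2H\beta\|\phi\|_{\Lambda_h^{-1}}\Big),\qquad V_h^\pm(x)=\max_{a\in\mathcal B_h^s(x)}Q_h^\pm(x,a).$$
Keep the actions
$$\mathcal B_h^{s+1}(x)=\{a\in\mathcal B_h^s(x):Q_h^+(x,a)\ge V_h^-(x)\}.$$
If this set is empty, keep $\mathcal B_h^s(x)$ instead.

Given $\mathcal B^s_{h+1}$ and $\Lambda_{h+1}$, the functions $V^\pm_{h+1}/H$ lie in a simple class, parametrized by a weight vector and the coefficient of the bonus. So Lemma 4 applies to them. Let $\mathcal G$ be the event that all regression bounds of Phase 2 hold. Then $\Pr(\mathcal G)\ge1-2J\delta\ge1-p/8$.

On $\mathcal G$, induction over $s$ and backward induction over $h$ give $Q_h^-\le\bar Q_h^*\le Q_h^+$, so optimal actions are never removed. They also give
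$$|Q_h^\pm-\bar Q_h^*|(x,a)\le4H\beta\sqrt{f_h(x)}+\mathbb P_h|V^\pm_{h+1}-\bar V^*_{h+1}|(x,a).$$
Unrolling this recursion bounds the left side by
$$\omega_h(x)=4H\beta\max_{\pi\text{ of }\bar M^s}\bar{\mathbb E}^\pi\Big[\sum_{j\ge h}\sqrt{f_j(x_j)}\ \Big|\ x_h=x\Big].$$

A surviving action has $\bar V_h^*-\bar Q_h^*\le(\bar V_h^*-V_h^-)+(Q_h^+-\bar Q_h^*)\le2\omega_h$. The loss of a policy is the expected sum of these gaps. So every policy of $\bar M^{s+1}$ loses at most
$$8H^2\beta\sum_j\Big(\max_{\pi\text{ of }\bar M^s}\bar{\mathbb E}^\pi f_j(x_j)\Big)^{1/2}\le8H^2\beta\sum_j\big(\Gamma^2q_j(f_j)+1/T\big)^{1/2}$$
relative to $\bar V^*$. The inequality is Lemma 2 with $k=2m$, together with $\lambda^{2m}\le1/T$. By Fact 2, the right side has expectation at most $24H^3d^{3/2}\beta\Gamma/\sqrt{n_s}$.

Stage $s+1$ has $O(H\sqrt{Tn_s})$ episodes. For the last stage this holds because $n_{J-1}\ge T/2$. By Markov's inequality, outside an event of probability $p/4$, stages $2,\dots,J$ lose $O(JH^4d^{3/2}\beta\Gamma\sqrt T/p)$ relative to $\bar V^*$ on $\mathcal G$.

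Phase 1 and stage 1 cost at most $(N+J)H^2n+H^2n_1$. Adding $T$ times (5), and using the bounds on $n$ and $\Gamma$ from Section A.4, proves the theorem. The factors polynomial in $J$ are absorbed by the exponential. ∎

### A.6 Proof of Proposition 1

Let $B=C^{1/N}$, and define a campaign as follows. In each episode of batch $t$, independently draw $k$ uniformly from $\{0,\dots,H-1\}$. Follow $\pi$ for $k$ steps, but defer whenever its action lies outside $G(D_{t-1})$. Defer at all later steps.

Call a state *bad* at step $h$ if one of its actions lies outside $G_h(D_t)$. We claim that a fresh episode of the batch-$t$ policy has a bad $x_h$ with probability at most $2d/K$, averaged over batch $t$.

To see this, take $K+1$ states. Consider those that have an action whose feature is not a combination of the other states' features in the sense of Section 3.4. Pick one such feature $\psi_i$ for each of them. Let $\Sigma=\sum_i\psi_i\psi_i^\top$ and $\kappa_i=\psi_i^\top\Sigma^+\psi_i$. Then
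$$(1-\kappa_i)\psi_i=\sum_{j\ne i}(\psi_j^\top\Sigma^+\psi_i)\psi_j,$$
and the squared coefficients on the right sum to $\kappa_i(1-\kappa_i)$. If $\kappa_i\le1/2$, this contradicts the choice of $\psi_i$. Since $\sum_i\kappa_i\le d$, there are at most $2d$ such states. The claim follows by exchangeability.

Now take a fresh trajectory of $\pi$. Let $\tau_0=0$, and let $\tau_t$ be the first $h>\tau_{t-1}$ with
$$\prod_{j=\tau_{t-1}+1}^h\frac{\pi_j(a_j\mid x_j)}{\pi^0_j(a_j\mid x_j)}>B,$$
or $\infty$ if there is none. Every prefix has likelihood ratio at most $C=B^N$, so $\tau_N=\infty$.

Let $E_t$ be the event that $(x_h,a_h)\in G_h(D_t)$ for all $h\le\min\{\tau_t,H\}$. On $E_{t-1}\setminus E_t$ there are steps $k<h$, with $k=\tau_{t-1}$, such that:

- the first $k$ state-action pairs lie in $G(D_{t-1})$;
- the likelihood ratio over steps $k+1,\dots,h-1$ is at most $B$;
- $x_h$ is bad.

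By change of measure, this has probability at most $B$ times the probability that the batch-$t$ policy, given the draw $k$, has a bad $x_h$. Summing over $k$, $h$ and $t$ gives $\Pr(E_N^c)\le2dH^2NB/K$.

The policy that follows $\pi$ but defers outside $G(D_N)$ lies in $\Pi(G(D_N))$ and agrees with $\pi$ on $E_N$. So $\mathbb E\,v(D_N)\ge V^\pi-2dH^3NB/K$.

If $N\ge H$, take $\pi$ optimal and $B=1$. Then $\tau_N\ge N\ge H$, and the same argument applies. ∎

## B Analysis for Lower Bound

### B.1 Construction

Symbols in this section are local to it. Set
$$s=\sqrt{\log K\log A},\qquad m=\big\lceil\sqrt{\log K/\log A}\,\big\rceil,\qquad\ell=3\lceil\log_2(64K^2)\rceil,$$
$$h_0=\ell+2m+1,\qquad H=2(h_0+\ell),\qquad R=10^3HA\log(64HA),\qquad q=R/K,\qquad\rho=q^{1/m}.$$
Since $H=O(A)$, we have $R=A^{O(1)}$. Also $s\ge(\log A)/\sqrt c$. For small enough $c$, therefore,
$$16R\le e^{s/8},\qquad q\le K^{-1/2}\le1/32,\qquad\rho\le e^{-s/4},\qquad A^{-m}\le e^{-s}.\tag{6}$$

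The family is indexed by a secret $(i_1,\dots,i_m)\in[A]^m$. The states are $u,u',o,o',v,w,y_1,\dots,y_A$. An episode starts at $u$, $u'$ or $o$ with probabilities $1/2$, $1/2-q$ and $q$.

The states $v$ and $w$ are absorbing. The reward is $1$ at $v$ and $0$ elsewhere. Every transition not listed below leads to $w$.

- **Side lock.** In steps $1,\dots,\ell$, action 1 keeps the agent at $u'$.
- **Junctions.** For $t\in[m]$, action $a$ at $u'$ in step $\ell+2t-1$ leads to $y_a$. In step $\ell+2t$, the state $y_{i_t}$ *succeeds* with probability $\rho$ under any action. Success leads to $u'$ if $t<m$ and to $o'$ if $t=m$.
- **Main lock.** In steps $1,\dots,h_0$, every action keeps the agent at $u$. In steps $h_0+1,\dots,h_0+\ell-1$, only action 1 does. In step $h_0+\ell$, action 1 at $u$ leads to $v$.
- **Chutes.** At every step and under any action, $o$ moves to $u'$ with probability $1/H$ and otherwise stays. In the same way, $o'$ moves to $u$.

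Reaching $v$ earns $H/2$. An episode that starts at $u'$ reaches $v$ with probability at most $q$. Hence $V^*\le H/4+Hq$.

### B.2 The tailored learner

Let $K_0=\lceil4eHA\log(64HA)/q\rceil$, which is at most $K/64$. The learner knows the secret and uses three policies.

1. It plays uniformly for $K_0$ episodes. Each label at each side-lock or junction step of $u'$ is tried with probability at least $q/(eHA)$ per episode, directly at step 1 and through $o$ afterwards. These transitions are deterministic, so one trial reveals the label's effect.
2. For $K_0$ episodes it opens the side lock, selects the secret exits, and otherwise plays uniformly. It reaches $o'$ with probability at least $q/4$. So it tries each label of the main lock with probability at least $q/(4eHA)$ per episode.
3. It opens the main lock in all remaining episodes.

By a union bound, some needed label is missed with probability at most $1/32$. The expected average regret is therefore at most
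$$Hq+\frac H4\Big(1-\big(\tfrac{31}{32}\big)^2\Big)\le\frac H{16}.$$
This proves Theorem 3(a).

### B.3 Minimax lower bound

Draw the secret and the relabeling uniformly. Fix a learner with two switches, and let $T\le Ke^{s/8}\le K^2$. Pad each of its three batches to $T$ episodes, as in Section A.4.

*The first batch sees no success.* An episode that starts at $u'$ passes the side lock with probability $A^{-\ell}$. An episode starts at $o$ and later has a success with probability at most $q\rho$, because its first failure sends it to $w$. So the first batch contains a success with probability at most $T(A^{-\ell}+q\rho)$.

*The second batch does not reach $o'$.* Couple the first batch with one in the MDP where no junction ever succeeds. If there is no success, the two runs select the same second policy. The policy selected in the modified run is independent of the secret.

Run that policy in the true MDP. From $u'$, it selects the secret exit at each junction with conditional probability $1/A$. So one episode reaches $o'$ with probability at most $(\rho/A)^m+q\rho$. In total, $o'$ is reached during the first two batches with probability at most
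$$T\big(A^{-\ell}+2q\rho+qA^{-m}\big).$$

*The main lock stays closed.* Couple the whole run with one in the MDP where $o'$ leads to $w$. If $o'$ is not reached during the first two batches, both runs use the same three policies. They then agree on all episodes that start at $u$.

In the modified MDP, split the main lock into thirds. The first batch passes the first third with probability at most $TA^{-\ell/3}$. If it does not, the later levels are unvisited and their labels remain uniform. The second batch then passes the second third with probability at most $TA^{-\ell/3}$. The same argument applies to the third batch and the last third.

Combining these bounds with (6), the probability that any episode starting at $u$ reaches $v$ is at most
$$T\big(4A^{-\ell/3}+2q\rho+qA^{-m}\big)\le\frac1{16}+3Re^{-s/8}\le\frac14 .$$

Each episode starts at $u$ with probability $1/2$, and then has regret $H/2$ unless it reaches $v$. The other episodes have nonnegative expected regret. Therefore
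$$\mathbb E\,\mathrm{Regret}(T)\ge T\cdot\frac H2\Big(\frac12-\frac14\Big)=\frac{TH}{8}.$$
Some secret and relabeling attain at least this average, which proves Theorem 3(b). ∎
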